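# Minimax Regret for Federated Combinatorial Causal Bandits with Subset Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study federated combinatorial causal bandits (FedCCB). Here $M$ agents intervene on linear causal models with a common graph, and each subset of a node's parents splits the agents into its own unknown clusters. For $N$ nodes, in-degree $D$ and $\kappa$ clusters per subset, the regret bound of Wu et al. [2026] has a worst-case leading term of order at least $ND^{5/2}\sqrt{\kappa MT}$. We give an algorithm with leading term $\tilde O(\sqrt{\kappa NDMT})$ and communication nearly linear in $M$. It needs no minimum-eigenvalue assumption. We prove a matching lower bound for general graphs when $\kappa\ge2$ and there are enough agents. Our full bound is the value of an explicit concave program, and on parallel graphs this value is optimal for every cluster structure at the target.

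## 1 INTRODUCTION

In a causal bandit [Lattimore et al., 2016], a learner repeatedly intervenes on a causal graph to maximize a target variable. Feng and Chen [2023] introduced the combinatorial version, in which up to $K$ variables are set at once.

Wu et al. [2026] extended this problem to heterogeneous agents. Two agents may agree on the influence of some parents of a node and disagree on the others. The main result of that paper, Theorem 4.2, gives a regret bound with leading term $\tilde O(\mathcal S\sqrt T)$, where

$$\mathcal S=\sum_X d_X^2\sum_l\sum_k\sqrt{d_{X,l}\,|C_k|}.\tag{1}$$

Here $d_X$ is the in-degree of $X$, $d_{X,l}$ is the size of its $l$-th parent subset, and $C_k$ ranges over the clusters of that subset. To our knowledge this is the best bound available, and lower bounds have been stated only for parallel graphs.

There are two obstacles to a sharp bound. First, clusters of different subsets overlap, so the problem does not split into independent groups. Second, a union bound over the roughly $N^K$ interventions costs a factor $\sqrt K$, while separate confidence sets for the nodes lose the cancellation between their errors.

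Our method, Federated Subset Design and Elimination (FedSuDE), fits all the shared weights of a node in one regression and chooses the agents' experiments jointly. It also uses the following fact. Under a near-optimal intervention, the influence of a non-target node times its noise variance is $O(1/K)$. This cancels the cost of the union bound.

Our contributions are as follows.

- We prove a regret bound with leading term $\tilde O(\Phi\sqrt T)$, where $\Phi$ is the value of a concave program. It satisfies $\Phi\le\mathcal S$ on every instance and $\Phi\le2\sqrt{\kappa NDM}$.
- We reduce the dependence of communication on $M$ from $M^{3/2}$ to $M$, at the cost of a factor $\log T$. We also remove the eigenvalue condition and the requirement $K\ge\max d_{X,l}$.
- We prove matching lower bounds for general graphs, and for parallel graphs with any cluster structure at the target.

## 2 PROBLEM FORMULATION

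We use the model of Wu et al. [2026]. The agents know a directed acyclic graph with $N$ nodes, $E$ edges, maximum in-degree $D$ and target $Y$. Nodes with no path to $Y$ are discarded, so $N\le E+1$. All variables are observed and lie in $[0,1]$. The node $X_1$ is the constant 1.

For agent $m$, the other nodes are drawn in topological order. The law of $X$ given the earlier nodes depends only on the vector $V_X$ of its parents' values, and

$$X=\theta_{m,X}\cdot V_X+\eta_X,\qquad \mathbb E[\eta_X\mid V_X]=0,\qquad\theta_{m,X}\ge0 .$$

Since $X\le1$ must also hold when all parents equal 1, we have $\|\theta_{m,X}\|_1\le1$. Each agent uses fresh randomness in each round.

**Cluster Structure.** The parents of each node are split into known subsets. Each subset has an unknown partition of the agents into clusters. Write $\theta^{(l)}_{m,X}$ for the weights of the $l$-th subset. We keep the two assumptions of Wu et al.

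**Assumption 2.1** (Proximity)**.** Agents $m,m'$ in the same cluster satisfy $\|\theta^{(l)}_{m,X}-\theta^{(l)}_{m',X}\|_2\le\epsilon$, for a known $\epsilon\le1/(M\sqrt{DT})$.

**Assumption 2.2** (Separation)**.** For agents in different clusters, this distance is at least a known $\gamma\in(0,1]$.

Let $\kappa$ be the largest number of clusters of a subset, and let $c_{\min}$ be the size of the smallest cluster.

**The FedCCB Setting.** In each of $T$ rounds, every agent fixes at most $K$ nodes other than $X_1$ and $Y$ to values in $[0,1]$. Since the weights are nonnegative, the value 1 is best. An *action* $S$ sets the nodes of $S$ to 1, and the nodes outside $S\cup\{X_1\}$ are then *free*.

Let $\mu_X(m,S)$ be the mean of $X$ for agent $m$ under $S$, and let $\Delta_m(S)=\max_{S'}\mu_Y(m,S')-\mu_Y(m,S)$. The regret $R(T)$ is the sum, over agents and rounds, of the best mean reward minus that of the intervention played.

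If $K\ge d_Y$, intervening on the parents of $Y$ is optimal, so we assume $1\le K<d_Y$. Communication with the server is counted in scalars, and naming an action costs $K$ scalars.

**A Complexity Measure.** A *parameter* is a pair $e=(a,C)$, where $a$ is an edge and $C$ is a cluster of the subset containing $a$. It *belongs to* the agents in $C$. Let $P\le ME/c_{\min}$ be the number of parameters, and let $\mathcal P_X$ be the set of those whose edge enters $X$.

A *load* is an array $x_{m,a}\in[0,1]$ such that, for each agent, the entries on edges into $Y$ sum to at most $K$ and the other entries sum to at most 1. Define

$$n_{(a,C)}(x)=\sum_{m\in C}x_{m,a},\qquad\Phi=\max_{\text{loads }x}\ \sum_e\sqrt{n_e(x)} .$$

The program separates into a part $\Phi_Y$ for the edges into $Y$ and a part $\Phi_0$ for the rest. From $x\le1$ and Cauchy–Schwarz,

$$\Phi\le\sum_{(a,C)}\sqrt{|C|},\qquad\Phi\le\sqrt{2KPM},\qquad\Phi\le\sqrt{\kappa M}\big(\sqrt{KD}+\sqrt E\big)\le2\sqrt{\kappa NDM}.\tag{2}$$

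## 3 METHODOLOGY

FedSuDE has three stages, like the method of Wu et al. Let $\lambda_c\ge0$ be a known lower bound on the eigenvalues of all the matrices $\mathbb E[V_XV_X^\top]$ without intervention. The value $\lambda_c=0$ is allowed. For $\delta\in(0,1)$, put

$$\lambda=\max\Big\{\frac{\lambda_c}2,\frac1{32ND}\Big\},\qquad\iota=\log\frac{20M^2NET}{\delta}.$$

### 3.1 INDEPENDENT EXPLORATION PHASE

In an exploration round, an agent does nothing with probability $1/2$. Otherwise it sets a uniformly chosen admissible node to a uniform bit.

After $T_1=\lceil64D\iota/(\lambda\gamma^2)\rceil$ rounds, the agent regresses each node on all its parents by least squares, using the rounds in which that node was free. It uploads the $E$ estimates.

### 3.2 CLUSTER ESTIMATION

For each subset, the server links two agents if their estimates are within distance $\gamma/2$, and takes the connected components as clusters. This determines $P$ and $c_{\min}$. Exploration then continues until round $T_0$, where

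$$\zeta=\frac1{80K\sqrt{NP}},\qquad T_0=\max\Big\{T_1,\Big\lceil\frac{4D^2\iota}{\lambda\zeta^2c_{\min}}\Big\rceil\Big\}.$$

The agents upload new estimates. For $e=(a,C)$, the *pilot* $\theta^0_e$ is the average over $C$ of the estimates for edge $a$. We write $\theta^0_{m,X}$ for the pilot weights of agent $m$ at node $X$.

### 3.3 COLLABORATIVE LEARNING PHASE

This stage runs in epochs $r=1,2,\dots$ of $2^r$ rounds. It maintains active sets $\mathcal A^r_m$ and predictions $\hat\mu^r_X(m,S)$ of all node means. Initially $\mathcal A_m^0$ contains all actions, and $\hat\mu^0$ is obtained by propagating the pilot weights.

**Features.** Fix $m$ and $S$. Let $w_{ZX}$ be the sum, over directed paths from $X$ to $Z$ consisting of free nodes, of the product of the true edge weights. The trivial path counts as 1. Define $w^0_{ZX}$ in the same way from the pilot. Set

$$\omega_Y=1,\qquad\omega_X=\sqrt{1+K|w^0_{YX}|}\quad(X\ne Y).$$

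In epoch $r$, the vector $\phi_X(m,S)\in\mathbb R^{\mathcal P_X}$ holds the predictions $\hat\mu^{r-1}$ for the parents of $X$ in the coordinates belonging to $m$, and zeros elsewhere. Put $\psi_X=\omega_X\phi_X$ if $X$ is free, and $\psi_X=0$ otherwise.

**Arm Selection.** For distributions $q=(q_m)$ on the active sets and a family of vectors $v=(v_X)$, define

$$\Lambda_X(q)=\frac IT+\sum_m\mathbb E_{S\sim q_m}\big[\psi_X\psi_X^\top\big],\qquad\|v\|_q^2=\sum_Xv_X^\top\Lambda_X(q)^{-1}v_X,\qquad\ell_m=\max_{S\in\mathcal A^r_m}\|\psi(m,S)\|_q .$$

A vector in $\mathbb R^{\mathcal P_Y}$ is regarded as a family that vanishes at the other nodes.

**Lemma 3.1** (Joint Design)**.** *There are distributions $q$, with total support size $O(M+P)$, and numbers $W_m$ with the following properties.*

*(i) $\sum_m\ell_m^2\le4P$, $\ \ell_m\le W_m$, and $\sum_mW_m\le2\Phi$.*

*(ii) Each agent has at most $P$ subspaces $F_{m,i}\subseteq\mathbb R^{\mathcal P_Y}$ such that, for every active $S$,*

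$$\psi_Y(m,S)=\sum_i\psi^i,\qquad\psi^i\in F_{m,i},\qquad\sum_i\sqrt{\min\{K,\dim F_{m,i}\}}\;\|\psi^i\|_q\le2W_m .$$

Appendix B constructs this design. In each round of the epoch, agent $m$ draws an action independently from $q_m$.

**Correcting the Pilot.** Each play gives residuals $\varrho_X=X-\theta^0_{m,X}\cdot V_X$. At the end of epoch $r$, the server computes

$$\hat h_X=2^{-r}\Lambda_X(q)^{-1}\sum_{\text{plays in the epoch}}\psi_X\,\omega_X\,\varrho_X .$$

Nodes that are not free are predicted to equal 1. For free nodes, in topological order,

$$\hat\mu^r_X(m,S)=\theta^0_{m,X}\cdot\hat\mu^r_{\mathrm{Pa}(X)}(m,S)+\phi_X(m,S)^\top\hat h_X.\tag{3}$$

**Elimination.** Let $\bar d=(\sum_Xd_X^2)^{1/2}$ and $g_r=5\sqrt{\iota/2^r}+10K\sqrt P\,\iota/2^r$. Start from $u^0_m=\beta^0_m=2N\zeta$. With $\ell_m$ and $W_m$ taken from epoch $r$, set

$$
\begin{aligned}
b^r_m&=2N\zeta u^{r-1}_m+2\epsilon E+4\sqrt K\,\ell_m\big(\zeta\sqrt N\|u^{r-1}\|_2+\epsilon\bar d\sqrt M\big),\\
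u^r_m&=b^r_m+3g_r\sqrt K\,\ell_m,\qquad\beta^r_m=b^r_m+4g_rW_m .
\end{aligned}\tag{4}
$$

For $r\ge0$, the set $\mathcal A^{r+1}_m$ keeps the actions of $\mathcal A^r_m$ whose prediction $\hat\mu^r_Y$ is within $2\beta^r_m$ of the largest one in $\mathcal A^r_m$.

**Lemma 3.2** (Confidence Bounds)**.** *With probability at least $1-\delta$, the following holds for $r=0$ and every completed epoch $r$. For all $m$, all $S\in\mathcal A^r_m$ and all nodes $Z$,*

$$|\hat\mu^r_Z(m,S)-\mu_Z(m,S)|\le u^r_m,\qquad|\hat\mu^r_Y(m,S)-\mu_Y(m,S)|\le\beta^r_m .$$

The proof is in Appendix D.

**Communication Protocol.** Each agent first receives its $E$ pilot weights. In each epoch it receives $q_m$, uploads its $E$ coordinates of the sums $\sum\psi_X\omega_X\varrho_X$, and receives its $E$ coordinates of $\hat h$. These messages let it compute its own features for any action.

## 4 THEORETICAL RESULTS

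We begin with the first two stages. For $e=(a,C)$, let $\theta^\star_e$ be the average over $C$ of the true weights of $a$.

**Theorem 4.1** (Clustering Correctness)**.** *Suppose $T>T_0$. With probability at least $1-\delta/2$, all clusters are recovered, $|\theta^0_e-\theta^\star_e|\le\zeta/(2D)$ for all $e$, and $\|\theta^0_{m,X}-\theta_{m,X}\|_1\le\zeta$ for all $m$ and $X$.*

The proof is in Appendix C. Our main result is proved in Appendix E.

**Theorem 4.2** (Regret and Communication Cost)**.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, FedSuDE satisfies*

$$R(T)=O\bigg(\Phi\sqrt{T\iota}+\frac{\iota^2}{\lambda}\Big(\frac{MD}{\gamma^2}+\frac{M}{c_{\min}}K^2D^2NP\Big)+\epsilon MT\,\bar d\sqrt{KP}\bigg)$$

*and communicates $O\big((ME+KP)\log T\big)$ scalars.*

*Remark 4.3.* Taking $\delta=1/(MT)$ gives the same bound in expectation. The second term pays for clustering and for the pilot, and depends on $T$ only through logarithms. The last term vanishes when clusters are exact. It is always at most $\bar d\sqrt{PT}$, and hence at most $\sqrt{\kappa NDMT}$ once $M\ge ND^2$.

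**Comparison to Prior Methods.** By the first inequality in (2), $\Phi$ is at most the sum (1) with the contribution of each node divided by $d_X^{3/2}$. The $\epsilon$-term is also $O(\mathcal S\sqrt T)$, because $\bar d\sqrt P\le\sum_Xd_X|\mathcal P_X|\le\mathcal S$.

The table takes most in-degrees to be of order $D$, with $\kappa$ exact clusters of equal size at least $K$. Logarithms are omitted.

| Method | Leading regret term | Communication |
|---|---|---|
| Wu et al., one subset per node | $ND^{5/2}\sqrt{\kappa MT}$ | $M^{3/2}ND^3/\sqrt\kappa$ |
| Wu et al., one subset per parent | $ND^{3}\sqrt{\kappa MT}$ | $M^{3/2}ND/\sqrt\kappa$ |
| FedSuDE, any subsets | $\sqrt{ND}\,\sqrt{\kappa MT}$ | $MND$ |

So the trade-off between regret and communication in the first two rows is avoidable.

The pilot cost is new, and for short horizons it can exceed the bound of Wu et al. In the setting of the table it is $\tilde O(\kappa^2N^2D^5/\lambda)$. If $\kappa$ and $\lambda_c$ are constants, this is $\tilde O(\mathcal S\sqrt T)$ whenever $\mathcal S\sqrt T$ is below the trivial bound $MT$, since then $\mathcal S\sqrt T\ge\mathcal S^2/M=\Omega(N^2D^5)$.

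Running the algorithm of Feng and Chen [2023] separately for each agent gives $\tilde O(MN\sqrt{DT})$, for binary models under their nondegeneracy assumption. Our leading term is smaller by a factor $\sqrt{MN/\kappa}$.

### 4.1 LOWER BOUNDS

In both theorems below, $c>0$ is an absolute constant. The algorithm may know the clusters and communicate without limit. The proofs are in Appendix F.

**Theorem 4.4** (General Graphs)**.** *Let $D\ge2K+1$, $N\ge2D$, $\kappa\ge2$ and $M\ge\kappa N$. There are a number $\gamma>0$ and a graph with at most $N$ nodes and in-degree at most $D$ with the following property. For any parent subsets, all sufficiently large $T$ and any algorithm, some instance with $\epsilon=0$, separation $\gamma$ and at most $\kappa$ clusters per subset has*

$$\mathbb E R(T)\ge c\sqrt{\kappa NDMT}.$$

In this regime, Theorems 4.2 and 4.4 determine the minimax regret for large $T$ up to a factor $O(\sqrt{\log T})$. The rate does not depend on the budget.

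In the *parallel graph*, $X_1$ points to $d$ middle nodes, which are the parents of $Y$.

**Theorem 4.5** (Parallel Graphs)**.** *Let $d\ge2K+1$, and fix any subsets and clusters at $Y$. There is $\gamma>0$ such that, for all sufficiently large $T$ and any algorithm, some instance with these clusters at $Y$, with $\epsilon=0$, separation $\gamma$ and $\Phi\le3\Phi_Y$, has*

$$\mathbb E R(T)\ge c\,\Phi_Y\sqrt T .$$

*Remark 4.6.* Theorem 4.4 of Wu et al. states the lower bound $\Omega(\sum_{l,k}d_{Y,l}\sqrt{|C_k|T})$ without specifying the budget. For $K=\Theta(d)$ this agrees with $\Phi_Y\sqrt T$. It cannot hold for all budgets, since for $M=K=1$ the problem is a $d$-armed bandit.

## 5 RELATED WORK

**Causal Bandits.** Feng and Chen [2023] connect linear causal bandits to the linear threshold model. Our random-walk arguments use the live-edge view of that model from Kempe et al. [2003]. Varici et al. [2023] and Yan and Tajer [2024] study a single agent with soft interventions.

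**Federated and Clustered Bandits.** The model and the plan of exploring, clustering and then collaborating come from Wu et al. [2026], who build on Gentile et al. [2014] and Blaser et al. [2024]. Lemma E.1 of Wu et al. treats the error that one subset's estimate passes to the others as conditionally centered. We could not verify this step, because the estimates are reused across rounds, and we do not rely on it.

Wang et al. [2020] obtain communication linear in $M$ by elimination for identical agents. Stacking shared and private weights in one vector is standard for hybrid linear bandits [Das and Sinha, 2024]. Blanchard and Goyal [2025] study how overlapping arm sets determine the regret of the worst-off group.

**Experimental Design.** Our design extends the argument of Kiefer and Wolfowitz [1960] to several agents, with a weighted determinant-ratio criterion of the kind used by Dette [1994]. Katz-Samuels et al. [2020] and Wagenmaker et al. [2021] use the geometry of the action set to improve on union bounds.

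The estimator combines known ideas: one-step correction of a pilot [van der Vaart, 1998], inversion of the population design matrix [Camilleri et al., 2021], and variance weighting [Zhou et al., 2021]. Our treatment of inexact features follows Lattimore et al. [2020].

## 6 CONCLUSION AND LIMITATIONS

We have determined the leading term of the minimax regret of FedCCB with many heterogeneous agents, up to a logarithmic factor, and attained it with communication nearly linear in $M$.

The lower bounds use long horizons, small separation and some deterministic nodes. They do not show optimality on general graphs when $\kappa=1$, when there are few agents, or when $\lambda_c$ is large. We have not optimized the pilot cost. The server enumerates actions, so its running time is exponential in $K$. We report no experiments.

# APPENDIX

Appendix A collects technical lemmas, and Appendix B constructs the design. Appendices C–E prove the upper bounds. Appendix F proves the lower bounds.

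## A TECHNICAL LEMMAS

**Lemma A.1** (Known results)**.**

*(a) (Bernstein.) Consider independent centered variables bounded by $B$, with total variance at most $\sigma^2$. With probability at least $1-2e^{-y}$, their sum has absolute value at most $\sqrt{2\sigma^2y}+\frac23By$.*

*(b) [Tropp, 2012.] Consider independent positive semidefinite $d\times d$ matrices of norm at most $B$, whose sum has mean $\succeq sI$. The sum is $\succeq sI/2$ with probability at least $1-de^{-s/(8B)}$.*

*(c) [de Carli Silva et al., 2016, Theorem 3 of the arXiv version.] For positive semidefinite $n\times n$ matrices $B_i$, there are $y_i\ge0$, of which $O(n)$ are nonzero, with $\sum B_i\preceq\sum y_iB_i\preceq\frac32\sum B_i$.*

*(d) (Bretagnolle–Huber; Lattimore and Szepesvári [2020], Theorem 14.2.) For any event $A$, $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.*

The *backward walk* of an agent moves from a node to a parent with probability equal to the edge weight, and stops with the remaining probability. By induction in topological order, $\mu_Z(m,S)$ is the probability that the walk from $Z$ meets $S\cup\{X_1\}$. Similarly, for free $X$, $w_{ZX}\in[0,1]$ is the probability that it reaches $X$ before that set.

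Since $N\le2P$, our choice of $\zeta$ gives $8KN\zeta\le1$.

**Lemma A.2** (Path weights)**.** *Fix $m$ and $S$.*

*(a) Every free $X\ne Y$ satisfies $w_{YX}(1-\mu_X)\le\Delta_m(S)+1/(K+1)$.*

*(b) If $\|\theta^0_{m,X}-\theta_{m,X}\|_1\le\zeta$ for all $X$, then $|w^0_{ZX}|\le2$ and $|w^0_{ZX}-w_{ZX}|\le2N\zeta$.*

*Proof.* (a) Let $S'=S\cup\{X\}$. The left side is the probability that the walk from $Y$ visits $X$ and misses $S\cup\{X_1\}$. It therefore equals $\mu_Y(m,S')-\mu_Y(m,S)$. If $|S'|\le K$, we are done.

Otherwise, deleting $Z$ from $S'$ lowers the reward by the probability that the walk meets $S'\cup\{X_1\}$ exactly in $Z$. These $K+1$ events are disjoint. So some deletion costs at most $1/(K+1)$, and it leaves a feasible action.

(b) Induction in topological order gives $|w^0_{ZX}|\le(1+\zeta)^N\le2$. Let $\Theta$ and $\Theta^0$ be the weight matrices on the free nodes, with rows indexed by the child. Then $w=(I-\Theta)^{-1}$ and $w^0-w=w^0(\Theta^0-\Theta)w$. Every entry of $(\Theta^0-\Theta)w$ has absolute value at most $\zeta$. □

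**Lemma A.3** (Two-point bound)**.** *Let $J\ge0$ be a random variable with $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le a\,\mathbb E_-J+1$. For $0\le p\le1/2$ and $H\ge0$,*

$$(1-p)\,\mathbb E_-J+p\,\mathbb E_+(H-J)_+\ge\tfrac1{30}\min\{1/a,\,pH\}.$$

*Proof.* This is clear if $\mathbb E_-J\ge1/a$. Otherwise the divergence is at most 2. By Lemma A.1(d), the left side is then at least

$$\tfrac{pH}2\big(\mathbb P_-(J\ge H/2)+\mathbb P_+(J<H/2)\big)\ge\frac{pH}{4e^2}.\qquad\square$$

## B ALGORITHM DETAILS: PROOF OF LEMMA 3.1

**Weights from the concave program.** Let $x^*$ attain $\Phi$, and put $\alpha_e=\sqrt{n_e(x^*)}$, so that $\sum_e\alpha_e=\Phi$. Every $\alpha_e$ is positive. Otherwise a step of size $t$ towards a strictly positive load would gain $\Omega(\sqrt t)$ and lose only $O(t)$.

First-order optimality gives $\sum_en_e(x)/\alpha_e\le\Phi$ for every load $x$. Let $\tau_m$ be the sum of the $K$ largest values $1/\alpha_e$ among the parameters of $m$ in $\mathcal P_Y$, plus the largest such value among its other parameters, if there are any. The load that selects these parameters shows that

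$$\sum_m\tau_m\le\Phi.\tag{5}$$

**A weighted design.** Order each $\mathcal P_X$ by nondecreasing $\alpha_e$. Write $\Lambda_X(q)=L_XL_X^\top$ with $L_X$ lower triangular. Let $q^\alpha$ maximize

$$\sum_X\sum_{e\in\mathcal P_X}\alpha_e\log (L_X)_{ee}^2$$

over the product of simplices. From now on $L_X$ is evaluated at $q^\alpha$. Let $z_e(m,S)$ be the coordinates of $L_X^{-1}\psi_X(m,S)$.

The number $(L_X)_{jj}^2$ is the ratio of the leading principal minors of orders $j$ and $j-1$. The logarithm of the $j$-th minor has derivative $z_1^2+\dots+z_j^2$ in the direction $\psi_X\psi_X^\top$. Hence the derivative of the objective in $q_m(S)$ is $\sum_e\alpha_ez_e(m,S)^2$.

Let $Q_m$ be the maximum of this derivative over active $S$. By optimality, $Q_m$ equals its mean under $q^\alpha_m$. Also $\sum_m\mathbb E_{q^\alpha_m}z_e^2\le1$, because this is a diagonal entry of $L_X^{-1}(\Lambda_X-I/T)L_X^{-\top}\preceq I$. Therefore

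$$\sum_mQ_m\le\sum_e\alpha_e=\Phi.\tag{6}$$

The same argument with all weights equal to 1 gives a design $q^1$ with $\sum_m\max_S\|\psi(m,S)\|^2_{q^1}\le P$.

**Sparsification.** Let $\bar q=(q^\alpha+q^1)/2$. Apply Lemma A.1(c) to the block-diagonal matrices

$$\bar q_m(S)\,\mathrm{diag}\big((\psi_X\psi_X^\top)_X,\ \mathbf e_m\mathbf e_m^\top\big)$$

of order $P+M$, where $\mathbf e_m$ is the $m$-th unit vector of $\mathbb R^M$. The reweighted measures have total support $O(M+P)$ and give each agent mass in $[1,3/2]$. Normalizing them yields $q$ with

$$\Lambda_X(q)\succeq\tfrac14\Lambda_X(q^\alpha),\qquad\Lambda_X(q)\succeq\tfrac14\Lambda_X(q^1).\tag{7}$$

**Property (i).** Set $W_m=2\sqrt{\tau_mQ_m}$. By (5), (6) and Cauchy–Schwarz, $\sum_mW_m\le2\Phi$. By (7), $\sum_m\ell_m^2\le4P$.

Since $L_X^{-1}$ is lower triangular, $z_e(m,S)\ne0$ requires a parameter of $m$ at or before $e$ in the order. In that case $\alpha_e\tau_m\ge1$. Thus $\ell_m^2\le4\max_S\sum_ez_e^2\le4\tau_mQ_m=W_m^2$.

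**Property (ii).** Let $\Pi_i$ project onto the coordinates $e\in\mathcal P_Y$ with $2^i\le\alpha_e<2^{i+1}$. Keep only the integers $i$ with $\Pi_i\ne0$. Put $\psi^i=L_Y\Pi_iL_Y^{-1}\psi_Y$, and let $F_{m,i}$ be the image of the coordinate subspace of $m$ under $L_Y\Pi_iL_Y^{-1}$.

By triangularity, $\dim F_{m,i}$ is at most the number of parameters of $m$ in $\mathcal P_Y$ with $\alpha_e<2^{i+1}$. Let $k_i=\min\{K,\dim F_{m,i}\}$. We have $\sum_{i:\,2^{i+1}>\alpha_e}2^{-i}\le4/\alpha_e$. Summing over the $K$ parameters of $m$ in $\mathcal P_Y$ with smallest $\alpha_e$ gives $\sum_i2^{-i}k_i\le4\tau_m$.

Write $z=L_Y^{-1}\psi_Y$. By (7), $\|\psi^i\|_q\le2\|\Pi_iz\|_2$, so

$$\sum_i\sqrt{k_i}\,\|\psi^i\|_q\le2\Big(\sum_i2^{-i}k_i\Big)^{1/2}\Big(\sum_i2^i\|\Pi_iz\|_2^2\Big)^{1/2}\le4\sqrt{\tau_mQ_m}=2W_m.\qquad\square$$

## C PROOF OF THEOREM 4.1

**Exploration covers every direction.** Fix an agent, a node $X$ and $y\in\mathbb R^{d_X}$. For parents $Z',Z$ of $X$, let $G_{Z'Z}$ be the probability that the backward walk from $Z'$ visits $Z$. Let $A_{Z'Z}$ be the probability that $Z$ is the next parent of $X$ that it visits.

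The Markov property gives $G=(I-A)^{-1}$. The rows of $A$ sum to at most 1, so $\|A\|_{\rm op}\le\|A\|_F\le\sqrt D$. Hence $\|y\|_2\le2\sqrt D\,\|G^\top y\|_2$.

For $Z\ne X_1$, the entry $(G^\top y)_Z$ is the difference between the means of $y\cdot V_X$ under $do(Z=1)$ and $do(Z=0)$. For $Z=X_1$, it is the mean without intervention. Each of these experiments leaves $X$ free and has probability at least $1/(4N)$. By Jensen's inequality and $s^2+t^2\ge(s-t)^2/2$,

$$\mathbb E\big[\mathbf 1\{X\text{ free}\}(y\cdot V_X)^2\big]\ge\frac{\|G^\top y\|_2^2}{8N}\ge\frac{\|y\|_2^2}{32ND}.$$

The rounds without intervention also give the lower bound $\lambda_c\|y\|_2^2/2$. So the second-moment matrix is $\succeq\lambda I$.

**Concentration.** Let $n\in\{T_1,T_0\}$, with $T_0$ computed from the true clusters. By Lemma A.1(b), all Gram matrices after $n$ exploration rounds are $\succeq n\lambda I/2$, except with probability $MEe^{-\iota}$.

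For a fixed node $X$, condition on the interventions and on the values of its parents. The noises at $X$ are then independent and centered, and each lies in an interval of length 1. Average a least-squares coordinate over a fixed set of $s$ agents. When the Gram bounds at $X$ hold, its error is a linear combination of these noises whose squared coefficients sum to at most $2/(n\lambda s)$. By Hoeffding's inequality, the error exceeds $\sqrt{\iota/(n\lambda s)}$ with probability at most $2e^{-\iota}$.

Apply this to single agents at time $T_1$ and to true clusters at time $T_0$. The total failure probability is at most $6MEe^{-\iota}\le\delta/2$.

**Conclusion.** At time $T_1$, every subset is estimated within distance $\gamma/8$. Also $\epsilon\le T^{-1/2}\le\gamma/8$. Estimates in the same cluster are therefore within $3\gamma/8$ of each other, and estimates in different clusters are at least $3\gamma/4$ apart. So the clusters are recovered.

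At time $T_0$ we obtain $|\theta^0_e-\theta^\star_e|\le\zeta/(2D)$. Finally, $T>T_0\ge4D^2/(\zeta^2M)$ and Assumption 2.1 give $\epsilon\le\zeta/(2D)$. Each true weight is within $\epsilon$ of its cluster average, which proves the last claim. □

## D PROOF OF LEMMA 3.2

Work on the event of Theorem 4.1. Put $h=\theta^\star-\theta^0$, so that $\|h\|_2\le1$. By Lemma A.2(b), $1\le\omega_X^2\le3K$.

For a free node, the mean residual is $f_X(m,S)=(\theta_{m,X}-\theta^0_{m,X})\cdot\mu_{\mathrm{Pa}(X)}(m,S)$. The true means satisfy $\mu_X=\theta^0_{m,X}\cdot\mu_{\mathrm{Pa}(X)}+f_X$. Subtracting this from (3) and solving the triangular system gives

$$\hat\mu^r_Z-\mu_Z=\sum_{X\text{ free}}w^0_{ZX}\big(\phi_X^\top\hat h_X-f_X\big).\tag{8}$$

For $r=0$ the same identity holds with $\hat h=0$. Since $|f_X|\le\zeta$, the lemma holds for $r=0$. It follows that every action in $\mathcal A^1_m$, and so every later active action, has gap at most $8N\zeta\le1/K$.

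Now fix $r\ge1$ and put $n=2^r$. Condition on the past, and assume the lemma for $r-1$.

**Step 1: variances.** A $[0,1]$-valued variable with mean $p$ has variance at most $1-p$. Hence $\mathbb E\eta_X^2\le1-\mu_X$. For an active action and a free $X\ne Y$, Lemma A.2 gives

$$\omega_X^2\,\mathbb E\eta_X^2\le1+Kw_{YX}(1-\mu_X)+2KN\zeta\le4.\tag{9}$$

The bound 4 also holds for $Y$.

**Step 2: one direction.** Fix a family $v$, and let $\mathcal N(v)=\sum_Xv_X^\top(\hat h_X-\mathbb E\hat h_X)$. Then $n\mathcal N(v)$ is the centered sum, over the independent plays of the epoch, of

$$\Xi=\sum_Xc_X\omega_X\varrho_X,\qquad c_X=v_X^\top\Lambda_X^{-1}\psi_X .$$

Given the action, the $\eta_X$ at free nodes are martingale differences in topological order, and $|\varrho_X-\eta_X|\le\zeta$. By (9) and Minkowski's inequality,

$$\mathbb E[\Xi^2\mid S]^{1/2}\le\big(2+\zeta\sqrt{3KN}\big)\|c\|_2\le3\|c\|_2 .$$

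Since $\sum_m\mathbb E_{q_m}\|c\|_2^2\le\|v\|_q^2$, the total variance is at most $9n\|v\|_q^2$. Also $|\varrho_X|\le2$ and $\|c\|_1\le\|v\|_q\ell_m\le2\sqrt P\|v\|_q$, so $|\Xi|\le7\sqrt{KP}\|v\|_q$. For $1\le k\le K$, Lemma A.1(a) now gives

$$\mathbb P\big(|\mathcal N(v)|>g_r\sqrt k\,\|v\|_q\big)\le2e^{-k\iota}.\tag{10}$$

**Step 3: all actions.** For an agent $m$, an active $S$ and a node $Z$, let $v^Z=(w^0_{ZX}\psi_X/\omega_X)_X$. Then $\|v^Z\|_q\le2\ell_m$.

Write $v^Y=\psi_Y+v'$, where $v'$ vanishes at $Y$. For $X\neq Y$ we have $(w^0_{YX}/\omega_X)^2\le2/K$. Therefore $\|v'\|_q\le\sqrt{2/K}\,\ell_m$.

Apply (10) with $k=K$ to all the families $v^Z$, $v'$ and $\psi^i$. For each subspace $F_{m,i}$ of dimension less than $K$, also apply it with $k=1$ to a basis that is orthonormal for $\|\cdot\|_q$. There are at most $N^K$ actions. So the failure probability for one agent and one epoch is at most

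$$2(N+1+P)N^Ke^{-K\iota}+2PKe^{-\iota}\le10NPe^{-\iota}.$$

Since $P\le ME$, the sum over agents and epochs is at most $\delta/2$.

On the complementary event, $|\mathcal N(\psi^i)|\le g_r\sqrt{\min\{K,\dim F_{m,i}\}}\,\|\psi^i\|_q$. For the small subspaces this follows by expanding in the basis and using Cauchy–Schwarz. Lemma 3.1 then yields

$$|\mathcal N(v^Z)|\le2g_r\sqrt K\,\ell_m,\qquad|\mathcal N(v^Y)|\le(2+\sqrt2)\,g_rW_m.\tag{11}$$

**Step 4: bias.** For free $X$, let $s_X=f_X-\phi_X^\top h_X$, and put $s_X=0$ otherwise. With subscripts $m,X$ denoting the coordinates of agent $m$ at $X$,

$$s_X=(\theta_{m,X}-\theta^\star_{m,X})\cdot\mu_{\mathrm{Pa}(X)}+h_{m,X}\cdot\big(\mu_{\mathrm{Pa}(X)}-\hat\mu^{r-1}_{\mathrm{Pa}(X)}\big).$$

The induction hypothesis gives $|s_X(m,S)|\le\epsilon d_X+\zeta u^{r-1}_m$. By the definition of $\hat h$,

$$\mathbb E\hat h_X-h_X=\Lambda_X^{-1}\Big(-\frac{h_X}T+\sum_m\mathbb E_{q_m}[\psi_X\omega_Xs_X]\Big).$$

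For any scalar function $y(m,S)$, Cauchy–Schwarz gives $\|\sum_m\mathbb E_{q_m}[\psi_Xy]\|^2_{\Lambda_X^{-1}}\le\sum_m\mathbb E_{q_m}y^2$. Together with $\Lambda_X\succeq I/T$ and Minkowski's inequality, this shows

$$\Big(\sum_X\|\mathbb E\hat h_X-h_X\|_{\Lambda_X}^2\Big)^{1/2}\le T^{-1/2}+\sqrt{3K}\big(\zeta\sqrt N\|u^{r-1}\|_2+\epsilon\bar d\sqrt M\big).\tag{12}$$

The right side of (8) equals

$$\mathcal N(v^Z)+\sum_X(v^Z_X)^\top(\mathbb E\hat h_X-h_X)-\sum_Xw^0_{ZX}s_X .$$

By (12), $\|v^Z\|_q\le2\ell_m$ and $|w^0|\le2$, the last two terms have total size at most $b^r_m+2\ell_mT^{-1/2}\le b^r_m+0.4\,g_r\ell_m$. Adding (11) gives the bounds $u^r_m$ and $\beta^r_m$ of (4). □

## E PROOF OF THEOREM 4.2

If $T\le T_0$, the regret is at most $MT_0$ and the bound holds. Otherwise, work on the event constructed in Appendix D.

An optimal action is never eliminated, and every action in $\mathcal A^{r+1}_m$ has gap at most $4\beta^r_m$. All sums over $r$ below range over completed epochs. Let $G=\sum_r2^rg_r$. Using $\sum_mW_m\le2\Phi$,

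$$R(T)\le MT_0+2M+8\sum_r2^r\|\beta^r\|_1\le MT_0+2M+8\sum_r2^r\|b^r\|_1+64\,\Phi G.\tag{13}$$

**The bias contracts.** Let $\Gamma=\min\{\sqrt M,\Phi/\sqrt P\}$, and define the norm $\|y\|_*=\|y\|_1+\Gamma\|y\|_2$ on $\mathbb R^M$. The all-ones vector has norm at most $2M$.

By Lemma 3.1, $\|\ell\|_2\le2\sqrt P$ and $\|\ell\|_1\le\min\{2\sqrt{MP},2\Phi\}=2\Gamma\sqrt P$. So $\|\ell\|_*\le4\Gamma\sqrt P\le4\Phi$.

Put $\epsilon'=20\epsilon M\bar d\sqrt{KP}$. From (4), using $N\le2P$ and $E\le\bar d\sqrt P$,

$$\|b^r\|_*\le\big(2N+16\sqrt{KNP}\big)\zeta\,\|u^{r-1}\|_*+\epsilon'\le\frac{\|u^{r-1}\|_*}{4\sqrt K}+\epsilon' .$$

Now $\|u^0\|_*\le M$ and $\|u^r\|_*\le\|b^r\|_*+12g_r\sqrt K\,\Phi$. Therefore

$$\|b^1\|_*\le M/4+\epsilon',\qquad\|b^{r+1}\|_*\le\tfrac14\|b^r\|_*+3g_r\Phi+\epsilon' .$$

So $B=\sum_r2^r\|b^r\|_*$ satisfies $B\le M/2+B/2+6\Phi G+T\epsilon'$. Substituting in (13) gives

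$$R(T)=O(MT_0+\Phi G+T\epsilon').$$

**Collecting terms.** There are at most $\log_2T$ completed epochs, so $G=O(\sqrt{T\iota}+K\sqrt P\,\iota^2)$. By (2), $K\le D$ and $P\le MND/c_{\min}$,

$$K\sqrt P\,\Phi\le M+K^3P^2\le M+\frac M{c_{\min}}K^2D^2NP .$$

Since $\lambda,\gamma\le1$, inserting the value of $T_0$ proves the regret bound.

**Communication cost.** The first two stages use $O(ME)$ scalars. Each epoch uses $O(K(M+P))$ scalars for the designs and $2ME$ for the statistics and corrections. Since $K\le E$, the total is $O((ME+KP)\log T)$. □

## F PROOFS OF THE LOWER BOUNDS

Both proofs draw a random instance and bound the average regret. We use the chain rule for divergence and the Bernoulli inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

### F.1 PROOF OF THEOREM 4.4

Each group of agents will face $K$ bandit problems with a summed reward, a familiar device in combinatorial bandits [Audibert et al., 2014]. The construction must also make it unprofitable to intervene closer to $Y$.

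**The graph.** Let $d=\lfloor(D-1)/K\rfloor\ge2$ and $n=\lfloor(N-D-1)/2\rfloor$. Then $Kd\ge D/3$ and $n\ge N/12$. The graph has the following parts.

- There are $K$ *lanes* $X_1\to Z_{i,1}\to\dots\to Z_{i,d}$.
- The nodes $U_1,\dots,U_n$ each have $X_1$ and all lane nodes as parents.
- For $s\in[n]$, the node $B_s$ has parents $U_s$ and $B_{s-1}$, where $B_0=X_1$.
- The target has parents $Z_{1,d},\dots,Z_{K,d}$ and $B_n$.

There are $Kd+2n+2\le N$ nodes, and the in-degree is at most $D$.

**The instances.** Split the agents into $g=n(\kappa-1)$ groups $(s,k)\in[n]\times[\kappa-1]$, each of size at least $\lfloor M/g\rfloor$. Fix distinct numbers $\rho_k$ with $0<1-\rho_k\le1/(16Kd)$. Put $H=\lfloor M/g\rfloor T$ and $\Delta=\sqrt{d/(KH)}$.

For each group, draw independent signs $\xi_{ij}$ for $i\in[K]$ and $2\le j\le d$, equal to $+1$ with probability $1/(2d)$. Set $\xi_{i1}=0$.

For an agent in group $(s,k)$, write $\rho=\rho_k$. All mechanisms other than that of $U_s$ are deterministic:

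$$Z_{i,1}=0,\qquad Z_{i,j}=\rho Z_{i,j-1},\qquad B_s=U_s,\qquad Y=\frac\rho{2K}\sum_iZ_{i,d}+\frac{B_n}2 ,$$

and $U_{s'}=0$, $B_{s'}=B_{s'-1}$ for $s'\ne s$. The node $U_s$ is Bernoulli with mean

$$1-\frac1{4K}+\frac{1-\rho}K\sum_{i,j}Z_{i,j}+\Delta\sum_i\sum_{j\ge2}\xi_{ij}\,(Z_{i,j}-\rho Z_{i,j-1}).\tag{14}$$

For large $T$, all weights in (14) are positive and the mean lies in $[1-\frac1{4K},1-\frac1{8K}]$.

Every node has at most $\kappa$ distinct weight vectors. Since the $\rho_k$ are distinct, their restrictions to any subset either coincide or are separated by a constant independent of $T$. The resulting clusters do not depend on the signs.

**Rewards.** Suppose an action sets one node $Z_{i,j_i}$ in each lane to 1. Lane $i$ contributes $\rho^{d-j_i+1}/K$ to $2\mu_Y$ directly. Through (14) it contributes $(1-\rho^{d-j_i+1})/K+\Delta\xi_{ij_i}$. Hence

$$2\mu_Y=2-\frac1{4K}+\Delta\sum_i\xi_{ij_i}.$$

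Using values below 1 can only lower the reward. Any intervention not of this form misses a lane and has $2Y\le2-1/K$. Its regret is at least $3/(8K)$, which exceeds $K\Delta$ for large $T$.

In all cases, the regret of a play is therefore at least $\Delta/2$ times the number of pairs $(i,j)$ for which one of the following holds:

- $\xi_{ij}=-1$ and $Z_{i,j}$ is intervened on;
- $\xi_{ij}$ is the only $+1$ in its lane and $Z_{i,j}$ is not intervened on.

**Information.** Fix a group and a pair $(i,j)$ with $j\geq2$. Let $J$ count the plays of the group that intervene on $Z_{i,j}$. Flipping $\xi_{ij}$ changes (14) only in those plays, and by at most $2\Delta$. Conditionally on all other signs,

$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le43K\Delta^2\,\mathbb E_-J .$$

With probability at least $1/2$, no other sign in the lane is positive. By Lemma A.3, the pair contributes expected regret at least

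$$\frac\Delta{120}\min\Big\{\frac1{43K\Delta^2},\frac H{2d}\Big\}=\Omega\Big(\sqrt{\frac H{Kd}}\Big).$$

Summing over $K(d-1)$ pairs and $g$ groups gives $\Omega(g\sqrt{KdH})=\Omega(\sqrt{gKdMT})=\Omega(\sqrt{\kappa NDMT})$. □

### F.2 PROOF OF THEOREM 4.5

Let $x$ attain $\Phi_Y$, and write $n_e=n_e(x)$. These numbers are positive, as shown in Appendix B.

Reserve the $K+1$ middle nodes whose edges contribute least to $\Phi_Y$. One is the *anchor*, and the other $K$ are *neutral*. Call the parameters in $\mathcal P_Y$ of the remaining nodes *open*. Since $d\ge2K+1$,

$$\sum_{e\text{ open}}\sqrt{n_e}\ge\Phi_Y/3.\tag{15}$$

**The instances.** Let $\vartheta=1/(4d)$ and $\Delta_e=(n_eT)^{-1/2}$. Fix $\nu\in(0,1/4]$ with $48M\nu^2\le\min_en_e$. Fix distinct $\nu_e\in[0,\nu/2]$ for $e\in\mathcal P_Y$.

For each open $e=(a,C)$, make the following independent choices. Draw a sign $\xi_e$, equal to $+1$ with probability $p_e=\frac14\min\{1,n_e\}$. *Attach* each $m\in C$ to $e$ with probability $x_{m,a}/\min\{1,n_e\}$.

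The middle nodes are deterministic and $Y$ is Bernoulli, as follows.

| Type of $e$ | Weight on $Y$ | Value of the middle node when free |
|---|---|---|
| anchor | $1/(4(1-\nu_e))$ | $1$ |
| neutral | $\vartheta/(1-\nu_e)$ | $\nu_e$ |
| open | $(\vartheta+\xi_e\Delta_e)/(1-\nu_e)$ | $\nu_e$ if attached, $\nu$ otherwise |

For large $T$, each agent's weights on $Y$ sum to at most $3/4$. All clusters are separated by a constant independent of $T$, and they do not depend on the signs.

At each middle node, all clusters but at most one lie inside distinct clusters of the corresponding edge into $Y$. Thus $\Phi_0\le\Phi_Y+\sqrt{dM}$. The uniform load $1/d$ shows that $\Phi_Y\ge\sqrt{dM}$, so $\Phi\le3\Phi_Y$.

**Rewards.** Call an open $e$ *good for $m$* if $m$ is attached to it and $\xi_e=+1$. Setting a middle node to 1 raises the reward by $\vartheta$ if it is neutral, by $\vartheta+\Delta_e$ if it is good, and by 0 if it is the anchor. For the remaining nodes the gain is at most $\vartheta-\Delta_e$ when $T$ is large.

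If $m$ has at most $K$ good nodes, compare its play with the action that takes all of them and fills the budget with neutral nodes. Otherwise, keep the good nodes it played and fill the budget with neutral ones. The regret of the play is at least the sum of these charges:

- $\Delta_e$ for each open parameter of $m$ that is played and is not good;
- $\Delta_e$ for each good parameter that is not played, if $m$ has at most $K$ good parameters;
- $\vartheta$ if the anchor is played.

For large $T$, the last charge is enough to pay $d\Delta_e$ to every open parameter of $m$.

Fix an open $e=(a,C)$. Let $J_e$ be the number of plays in $C$ that intervene on its middle node, plus $d$ times the number that intervene on the anchor. Let $k_e$ count the agents attached to $e$ that have at most $K-1$ other good parameters. The total charge to $e$ is at least $\Delta_eJ_e$ if $\xi_e=-1$, and at least $\Delta_e(k_eT-J_e)_+$ if $\xi_e=+1$.

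**Information.** Condition on all attachments and all other signs. If the middle node of $e$ has value $z$, flipping $\xi_e$ changes the mean of $Y$ by at most $3\Delta_ez$.

When the anchor is free, this mean lies in $[1/4,3/4]$, so the divergence is at most $48\Delta_e^2z^2$. Here $z\le\nu$ unless the node is intervened on. When the anchor is intervened on, the mean under $\xi_e=+1$ lies in $[\vartheta z,3/4]$, so the divergence is at most $144d\Delta_e^2$. Altogether,

$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le144\Delta_e^2\,\mathbb E_-J_e+48\Delta_e^2\nu^2MT\le144\Delta_e^2\,\mathbb E_-J_e+1 .$$

The mean number of agents attached to $e$ is $\bar k_e=\max\{1,n_e\}$, and $p_e\bar k_e=n_e/4$. Put $y=k_e/\bar k_e$. By Lemma A.3, the conditional expected charge to $e$ is $\Omega(\sqrt{n_eT}\min\{1,y\})$.

**Averaging.** An agent has at most $\sum_ax_{m,a}/4\le K/4$ good parameters in expectation. Its attachment to $e$ is independent of its other good parameters. Markov's inequality therefore gives $\mathbb Ey\ge3/4$.

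Independence of the attachments gives $\mathbb Ey^2\le1+1/\bar k_e\le2$. Since $\min\{1,y\}\ge y-y^2/4$, we have $\mathbb E\min\{1,y\}\ge1/4$.

Each open parameter thus contributes $\Omega(\sqrt{n_eT})$ to the expected regret. Summing and using (15) proves the theorem. □
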